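# On the Number of Inequalities Needed in Hoffman's Bound for Infinite Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Consider a possibly infinite system of linear inequalities in $R^n$ whose solution set $S$ is nonempty, not affine, and of dimension $m$. Let $d_k(x)$ be the supremum of the distances from $x$ to the solution sets of subsystems of at most $k$ inequalities. For unit normals, $d_1$ is the biggest violation. We study the least $k$ such that, in every system describing $S$, the distance to $S$ is at most a constant times $d_k$. For each $S$ we construct one system that is the worst for all $k$. If $S$ is bounded, the least $k$ is $n-m+1$. If $m\ge2$ and the recession cone has dimension $r\ge1$, its possible values are exactly the integers from $n-m+1$ to $n+1-\max\{r,2\}$. We also extend the two bounds of Hu and Wang to $d_k$, with best possible constants. For $n\ge3$, their two cases are the only ones in which $m$ and $r$ alone guarantee that $k=1$ suffices.

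## 1. INTRODUCTION

All norms and distances in this paper are Euclidean. For a nonempty set $C\subset R^n\times R$, consider a consistent system

$$a\cdot x\le b\qquad\text{for all }(a,b)\in C. \tag{I}$$

Let $S$ be its solution set, $d(x)=\operatorname{dist}(x,S)$, and $H(x)=\sup_{(a,b)\in C}\max\{a\cdot x-b,0\}$. Hoffman (1952) showed that $d\le\tau H$ for some constant $\tau$ when $C$ is finite. For infinite systems, Hu and Wang (1989) proved:

THEOREM (Hu and Wang). *Let $C$ be bounded.*

(i) *If $\|x\|\le K$ on $S$ and $b\ge\delta>0$ on $C$, then $d\le(K/\delta)H$.*

(ii) *If $a\cdot v\ge\epsilon>0$ on $C$ for some unit vector $v$, then $d\le\epsilon^{-1}H$.*

They also gave two systems for which no constant exists. We measure how badly the bound can fail outside their two cases.

If every $a$ has unit length, $H(x)$ is the supremum of the distances from $x$ to the half spaces of (I), taken one at a time. Taking them $k$ at a time gives

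$$d_k(x)=\sup\{\operatorname{dist}(x,S_J):J\subset C,\ |J|\le k\},$$

where $S_J$ is the solution set of the subsystem $J$. We always have $d_1\le d_2\le\cdots\le d_n=d$. Let $k(S)$ be the least $k$ such that every system with solution set $S$ satisfies $d\le\tau d_k$ for some $\tau$.

Suppose that $S$ is not affine, that it has dimension $m$, and that its recession cone has dimension $r$. Theorem 1 exhibits the worst system describing $S$. It shows that $k(S)$ is $n-m$ plus the number needed by the tangent half spaces of $S$ in its affine hull. Theorems 2 and 3 extend (i) and (ii) with best possible constants. For example, if $S$ lies between concentric $m$-dimensional balls of radii $\delta$ and $K$, then for $n-m<k\le n$ and $m\ge2$,

$$d(x)\le\left[1+\Big(\frac{K^2}{\delta^2}-1\Big)\frac{n-k}{(m-1)(k+m-n)}\right]^{1/2}d_k(x),$$

while for $k\le n-m$ some system describing $S$ admits no constant. Theorem 4 lists all possible values of $k(S)$ for given $n,m,r$. For sets with interior points and $n\ge2$, the largest values are:

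| $r$ | $0$ | $1$ | $2\le r\le n$ |
|---|---|---|---|
| largest $k(S)$ | $1$ | $n-1$ | $n-r+1$ |

The cases of Hu and Wang are the two ends, $r=0$ and $r=n$.

The related work known to us keeps the residual $H$ or its analogue for convex inequalities. Robinson (1975) and Deng (1997) give convex versions of (i) and (ii). Lewis and Pang (1998), Gugat (2000), and Camacho, Cánovas, and Parra (2022) characterize the bound, or its constant, for a given system. Li et al. (2018) obtain Hölder bounds for polynomial data. In the terminology of Bauschke and Borwein (1996), $d\le\tau d_k$ says that the $k$-wise intersections are linearly regular. The number $n-m+1$ also occurs in the Helly-type theorem of De Santis (1957) on common $m$-dimensional flats. We know of no earlier determination of $k(S)$ or of the constants for general $k$.

## 2. NOTATION AND PRELIMINARIES

Except in the Remarks of Section 3, $S$ is a nonempty closed convex set that is not affine. Thus $m\ge1$. The point of $S$ nearest to $x$ is denoted by $x^*$.

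The *$k$th constant* of a system is $\sup_{x\notin S}d(x)/d_k(x)\in[1,\infty]$. Let $\tau_k(S)$ be the supremum of the $k$th constants of all systems with solution set $S$.

The members of $C$ are called *rows*. A *$k$-combination* is a nonnegative combination of at most $k$ rows. We use three elementary facts.

(a) If $(a,b)$ is a $k$-combination or a limit of such, then $a\cdot x-b\le\|a\|\,d_k(x)$ for all $x$.

(b) If $J$ is finite and $x'$ is the point of $S_J$ nearest to $x$, then $(x-x',(x-x')\cdot x')$ is a nonnegative combination of rows of $J$ that are active at $x'$.

(c) The finite set $J$ can be chosen so that $x'$ is arbitrarily near $x^*$. Indeed, a closed ball about $x$ of radius less than $d(x)$ misses some such $S_J$ by compactness, and $\|x'-x^*\|^2\le d(x)^2-\|x-x'\|^2$.

These facts and Carathéodory's theorem give $d_n=d$. By (a) and (b), $d_k$ does not change if rows are multiplied by positive numbers or if $C$ is replaced by its closure. So in all our examples $C$ can be made compact and bounded away from the origin, as in those of Hu and Wang.

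We can choose coordinates $x=(y,z)\in R^m\times R^{n-m}$ in which $S=S_0\times\{0\}$ and $0$ is interior to $S_0$. An inequality $h\cdot y\le\beta$ with $\|h\|=1$ is *tangent* to $S_0$ if, at some boundary point of $S_0$, it defines the only supporting half space. The tangent inequalities have solution set $S_0$ [Rockafellar (1970, Theorem 18.8)]. Let $e_s(y)$ be the function $d_s$ of this *tangent system*, with $e_0=0$. It depends only on $S$.

For integers $1\le s\le q$ and real $\rho\ge1$, put

$$\theta(q,s)=\frac{q-s}{s(q-1)},\qquad T_{q,s}(\rho)=\big[1+(\rho^2-1)\theta(q,s)\big]^{1/2},$$

with $\theta(1,1)=0$. Note that $\theta(q,s)\le1/s$.

LEMMA 1. *Suppose that $a^*\cdot x\le b^*$ holds on $S$, with equality at $\bar x\in S$. Then there are $n+1$ sequences of nonnegative multiples $(a,b)$ of rows whose sum tends to $(a^*,b^*)$, and along each of which $b-a\cdot\bar x\to0$.*

*Proof.* By the extended Farkas lemma, $(a^*,b^*)$ lies in the closure of the convex cone generated by $C$ and $(0,1)$ [see Goberna and López (1998, Chapter 3)]. Each point of this cone is a sum of $n+1$ nonnegative multiples of rows and a nonnegative multiple of $(0,1)$. As in Hu and Wang (1989), the slacks of the terms at $\bar x$ are nonnegative and their sum tends to $0$. Hence each slack tends to $0$, and so does the multiple of $(0,1)$. ∎

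The next lemma is a conic relative of Maurey's approximate Carathéodory theorem; see Adiprasito et al. (2020) for the history. Tinarrage (2026) proved a sharp dimension-dependent form of that theorem, with the regular simplex extremal. Here the vectors are unrestricted in $n-q$ coordinates, and this costs only $n-q$ additional vectors. The descent through faces follows Bárány and Füredi (1987), and the use of the Cauchy–Schwarz inequality is that of the Cramér–Rao bound.

LEMMA 2. *Let $1\le s\le q\le n$, $\kappa>0$, and $\theta=\theta(q,s)$. Let $A$ be a finite set of vectors $(\alpha,f,w)\in R\times R^{q-1}\times R^{n-q}$, each satisfying $\|f\|\le\kappa\alpha$. If $u\ne0$ is a nonnegative combination of members of $A$, then some nonnegative combination $a\ne0$ of at most $n-q+s$ members satisfies*

$$\|a\|\,\|u\|\le(1+\theta\kappa^2)^{1/2}\,a\cdot u .$$

*Proof.* If the first coordinate of $u$ is zero, then every member used has $\alpha=0$ and $f=0$. By Carathéodory's theorem in $R^{n-q}$ we can take $a=u$. So assume that $u=(1,f_0,w_0)$.

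Let $P_j$ be the set of $p\in R^{q-1}$ such that $(1,p,w_0)$ is a nonnegative combination of at most $n-q+j$ members of $A$. Then $f_0\in P_q$. Put $V(p)=\kappa^2-\|p\|^2$, which is nonnegative on every $P_j$.

*Claim.* Let $1\le j<q$ and $p\in P_{j+1}$. Let $\Psi$ be the sum of $\mu\|\cdot\|^2$, where $\mu\ge0$, and an affine function. Then some $g\in P_j$ satisfies

$$\Psi(g)\le\Psi(p)+\mu V(p)/j^2. \tag{1}$$

To prove the claim we may assume that $p\notin P_j$. Then $(1,p,w_0)=\sum\lambda_ia^i$, where all $\lambda_i>0$ and the $a^i=(\alpha_i,f_i,w_i)$ are $n-q+j+1$ linearly independent members of $A$. By counting dimensions, their span contains $\{0\}\times G\times\{0\}$ for some $j$-dimensional subspace $G$. Hence there are $\gamma_i\in G$ with

$$(0,y,0)=\sum(\gamma_i\cdot y)a^i\qquad\text{for all }y\in G.$$

Comparing first coordinates, and taking the trace over $G$ in the second block, we get

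$$\sum\alpha_i\gamma_i=0,\qquad\sum\gamma_i\cdot f_i=j. \tag{2}$$

Let $Y=\{y\in G:\lambda_i+\gamma_i\cdot y\ge0\text{ for all }i\}$. This is a neighborhood of $0$ in $G$, and it is compact because $\|p+y\|\le\kappa$ on it. On its boundary $\partial Y$ in $G$ some coefficient vanishes, so $p+\partial Y\subset P_j$. If $\mu=0$, then $\Psi(p+y)$ attains its minimum over $Y$ on $\partial Y$, and (1) follows.

If $\mu>0$, there is $y^0\in G$ such that

$$\Psi(p+y)-\Psi(p)=\mu(\|y\|^2-2y^0\cdot y)\qquad\text{for }y\in G.$$

Let $\sigma$ be the minimum of $\|y\|^2-2y^0\cdot y$ on $\partial Y$. We must show that $\sigma\le V(p)/j^2$, and may assume that $\sigma>0$. The open ball in $G$ with center $y^0$ and radius $(\sigma+\|y^0\|^2)^{1/2}$ contains $0$ and misses $\partial Y$. It therefore lies in $Y$, and

$$\lambda_i+\gamma_i\cdot y^0\ge\|\gamma_i\|(\sigma+\|y^0\|^2)^{1/2}.$$

Squaring gives $\lambda_i^2+2\lambda_i\gamma_i\cdot y^0\ge\sigma\|\gamma_i\|^2$. Multiply by $\alpha_i/\lambda_i$ and sum. By (2) and $\sum\lambda_i\alpha_i=1$,

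$$\sigma\sum\alpha_i\|\gamma_i\|^2/\lambda_i\le1. \tag{3}$$

By (2) again, $j=\sum\gamma_i\cdot(f_i-\alpha_ip)$. The terms with $\alpha_i=0$ vanish, since then $f_i=0$. Summing over the other indices, we have

$$j^2\le\Big(\sum\frac{\alpha_i\|\gamma_i\|^2}{\lambda_i}\Big)\Big(\sum\lambda_i\alpha_i\Big\|\frac{f_i}{\alpha_i}-p\Big\|^2\Big)\le\frac{V(p)}{\sigma}.$$

The last step uses (3) and the fact that the points $f_i/\alpha_i$ have norm at most $\kappa$ and mean $p$ under the weights $\lambda_i\alpha_i$. This proves the claim.

For $s\le j\le q$ put $\mu_j=\prod_{i=s}^{j-1}(1-i^{-2})$ and

$$\Psi_j(p)=\|p-f_0\|^2-2\theta\kappa^2f_0\cdot(p-f_0)+(1-\mu_j)V(p).$$

Then $\mu_s=1$, and the product telescopes to give $1-\mu_q=\theta$. The quadratic part of $\Psi_j$ is $\mu_j\|p\|^2$, and $\Psi_j+\mu_jV/j^2=\Psi_{j+1}$. Starting from $f_0$ and applying the claim for $j=q-1,\dots,s$, we obtain $g\in P_s$ with

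$$\Psi_s(g)\le\Psi_q(f_0)\le\theta\kappa^2.$$

Let $a=(1,g,w_0)$ and $t=f_0\cdot(g-f_0)$. The last inequality says that $\|g-f_0\|^2\le\theta\kappa^2(1+2t)$. Since $\|u\|\ge1$,

$$0<\|a\|^2=\|u\|^2+2t+\|g-f_0\|^2\le(1+\theta\kappa^2)(\|u\|^2+2t).$$

In particular $a\cdot u=\|u\|^2+t>0$. The lemma now follows from $\|u\|^2(\|u\|^2+2t)\le(a\cdot u)^2$. ∎

LEMMA 3. *Let $x\notin S$, $1\le s\le q$, and $\kappa>0$. Suppose that there are a point $\xi\ne x^*$ and a $(q-1)$-dimensional subspace $F$ orthogonal to $x^*-\xi$ such that*

$$\xi+g\in S\quad\text{whenever }g\in F\text{ and }\kappa\|g\|\le\|x^*-\xi\|. \tag{4}$$

*Then $d(x)\le[1+\theta(q,s)\kappa^2]^{1/2}d_{n-q+s}(x)$.*

*Proof.* Fix $\kappa'>\kappa$ and take $J$ and $x'$ as in (c). Let $\xi'=\xi+P_F(x'-x^*)$, where $P_F$ is the orthogonal projection on $F$. Then $x'-\xi'$ is orthogonal to $F$. If $x'$ is near enough to $x^*$, then $x'\ne x$, $x'\ne\xi'$, and (4) holds with $\xi',x',\kappa'$ in place of $\xi,x^*,\kappa$.

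Write vectors in orthonormal coordinates as $(\alpha,f,w)$, where $\alpha$ is the component in the direction of $x'-\xi'$ and $f\in F$. A row of $J$ active at $x'$ satisfies $a\cdot(\xi'+g-x')\le0$ for all $g\in F$ with $\kappa'\|g\|\le\|x'-\xi'\|$. Hence $\|f\|\le\kappa'\alpha$ for its normal $a=(\alpha,f,w)$.

By (b), Lemma 2 applies to these normals and $u=x-x'$. It yields an $(n-q+s)$-combination $(a,a\cdot x')$, and (a) gives

$$d_{n-q+s}(x)\ge\frac{a\cdot u}{\|a\|}\ge\frac{\|x-x'\|}{[1+\theta(q,s)\kappa'^2]^{1/2}}.$$

Let $x'\to x^*$ and then $\kappa'\to\kappa$. ∎

## 3. THE MAIN RESULTS

THEOREM 0. *Every system with solution set $S=S_0\times\{0\}$ satisfies*

$$d_{n-m+s}(y,z)^2\ge e_s(y)^2+\|z\|^2\qquad\text{for all }(y,z)\text{ and all }s\ge0.$$

*Proof.* Fix $(y,z)$. Take at most $s$ tangent inequalities $h^l\cdot y\le\beta_l$ $(l\ge1)$, tangent at points $\bar y^l$. Let $y'$ be the nearest point to $y$ that satisfies them. By (b), there are $\mu_l\ge0$ such that

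$$v:=\big(y-y',\,z,\,(y-y')\cdot y'\big)=(0,z,0)+\sum\mu_l(h^l,0,\beta_l).$$

We show that $v$ is a limit of $(n-m+s)$-combinations. Then (a) gives $d_{n-m+s}(y,z)^2\ge\|y-y'\|^2+\|z\|^2$, which proves the theorem.

Let $M$ be the span of $\{0\}\times R^{n-m}\times\{0\}$ and the vectors $(h^l,0,\beta_l)$. It contains $v$ and has dimension at most $n-m+s$.

Each summand of $v$ is an inequality valid on $S$. It is active at $(\bar y^l,0)$, where we give $(0,z,0)$ the index $l=0$ and put $\bar y^0=0$. Apply Lemma 1 to each summand. We get $N\le(s+1)(n+1)$ sequences $v^1,\dots,v^N$ of nonnegative multiples of rows with $\sum v^i\to v$. (The sequence index is suppressed.)

Write $v^i=(p^i,w^i,b_i)$. Since $S_0$ contains a ball of some radius $\delta>0$ about $0$, we have $b_i\ge\delta\|p^i\|$. As $\sum b_i$ converges, each $(p^i,b_i)$ is bounded, and we may assume that it converges. Its limit is valid on $S_0$ and active at the corresponding $\bar y^l$. So the limit is zero if $l=0$, and by tangency it is a multiple of $(h^l,\beta_l)$ if $l\ge1$. Thus $v^i-P_Mv^i\to0$ for every $i$, although $w^i$ may be unbounded.

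For each term of the sequence consider the linear program

$$\text{minimize }\sum\nu_i\quad\text{subject to}\quad\sum\nu_iP_Mv^i=\sum P_Mv^i,\quad\nu\ge0.$$

The vector of ones is feasible. So a basic optimal solution has $\sum\nu_i\le N$ and at most $\dim M$ nonzero entries. For this solution $\sum\nu_iv^i$ is an $(n-m+s)$-combination, and

$$\sum\nu_iv^i=P_M\sum v^i+\sum\nu_i(v^i-P_Mv^i)\to v.\qquad∎$$

We now construct the worst system describing $S$. It uses the pattern $1/j,\ 1/j^2$ that Hu and Wang took from Duffin and Karlovitz (1965):

$$\begin{aligned}&\frac{h\cdot y-\beta}{j}-\frac1{j^2}+z_1+\cdots+z_{n-m}\le0&&\text{for all tangent }(h,\beta)\text{ and }j=1,2,\dots,\\&z_i\le0,\quad-z_i\le0&&\text{for }i=1,\dots,n-m.\end{aligned}\tag{II}$$

THEOREM 1. *We have $\tau_k(S)=\infty$ for $1\le k\le n-m$, and*

$$\tau_{n-m+s}(S)=\sup_{y\notin S_0}\frac{\operatorname{dist}(y,S_0)}{e_s(y)}\qquad\text{for }s\ge1. \tag{5}$$

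*The system* (II) *has solution set $S$, and its $k$th constant equals $\tau_k(S)$ for every $k$. Consequently $k(S)=\min\{k:\tau_k(S)<\infty\}$ and $k(S)=n-m+k(S_0)$, where $S_0$ is regarded as a subset of $R^m$.*

*Proof.* The right side of (5) is at least $1$, and $d(y,z)^2=\operatorname{dist}(y,S_0)^2+\|z\|^2$. So Theorem 0 gives "$\le$" in (5).

A point solves (II) exactly when $z=0$ and $h\cdot y-\beta\le1/j$ for all $j$ and all tangent $(h,\beta)$. Hence the solution set is $S$.

Fix $y$ and put $\eta=\min\{e_1(y),e_1(y)^2/4\}$. Then $(h\cdot y-\beta)/j-1/j^2\le\eta$ for all $h,\beta,j$. Consider a subsystem of at most $n-m+s$ inequalities, where $s\ge0$.

If it omits some inequality $-z_i\le0$, we obtain a solution from $(y,0)$ by changing $z_i$ to $-\eta$. If it omits none, it contains at most $s$ inequalities from the first line of (II). It then has a solution $(y',0)$ with $\|y-y'\|\le e_s(y)$. Therefore (II) satisfies

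$$d_{n-m}(y,0)\le\tfrac14d(y,0)^2,\qquad d_{n-m+s}(y,0)\le e_s(y)\quad(s\ge1). \tag{6}$$

Since $S_0\ne R^m$, the distance $d(y,0)$ takes arbitrarily small positive values. So the $k$th constant of (II) is infinite for $k\le n-m$. For $k=n-m+s$ it is at least the right side of (5). The last assertion follows by applying what we have proved to both $S$ and $S_0$. ∎

THEOREM 2. *Suppose that, within its affine hull, $S$ contains a ball of radius $\delta>0$ and lies in the concentric ball of radius $K$. Then*

$$\tau_{n-m+s}(S)\le T_{m,s}(K/\delta)\qquad\text{for }1\le s\le m.$$

*For all $n,m,s,K,\delta$, no smaller constant is valid for all such sets.*

*Proof.* Put the center at $0$ and let $E$ be the span of $S$. Given $x\notin S$, write $x^*=\lambda v$ with $v\in E$ a unit vector and $0\le\lambda\le K$. For $0\le t<\delta$ with $t\ne\lambda$, the condition (4) holds with

$$\xi=tv,\qquad F=E\cap v^\perp,\qquad\kappa=\frac{|\lambda-t|}{(\delta^2-t^2)^{1/2}}.$$

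If $\lambda>\delta$, the choice $t=\delta^2/\lambda$ gives $\kappa^2=\lambda^2/\delta^2-1\le K^2/\delta^2-1$. If $\lambda\le\delta$, then $\kappa\to0$ as $t\to\lambda$. In either case Lemma 3 with $q=m$ gives the bound. Its optimality is shown in Example 1. ∎

THEOREM 3. *Let $L$ be a subspace of dimension $q$, $v\in L$ a unit vector, and $0<\epsilon\le1$. Suppose that the recession cone of $S$ contains the ball in $L$ with center $-v$ and radius $\epsilon$. Equivalently, $a\cdot v\ge\epsilon\|P_La\|$ for every row. Then*

$$\tau_{n-q+s}(S)\le T_{q,s}(1/\epsilon)\qquad\text{for }1\le s\le q.$$

*For all $n,q,s,\epsilon$, equality holds for some such set.*

*Proof.* The two hypotheses are equivalent because the recession cone consists of the $w$ with $a\cdot w\le0$ for every row. Let $F=L\cap v^\perp$, and let $\kappa>0$ satisfy $\kappa^2\ge\epsilon^{-2}-1$. Every row has $\|P_Fa\|\le\kappa\,a\cdot v$. Hence $-v+g$ is a recession direction whenever $g\in F$ and $\kappa\|g\|\le1$. So (4) holds with $\xi=x^*-v$. Apply Lemma 3 and take the infimum over $\kappa$. Equality is shown in Example 1. ∎

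For $m=q=n\ge2$, $s=1$, and unit normals, Theorems 2 and 3 give the constants $K/\delta$ and $1/\epsilon$ of Hu and Wang.

THEOREM 4. *If $S$ is bounded or $m=1$, then $k(S)=n-m+1$. If $r\ge1$ and $m\ge2$, then*

$$n-m+1\le k(S)\le n+1-\max\{r,2\}. \tag{7}$$

*For all $1\le r\le m\le n$ with $m\ge2$, every integer $k$ in this range equals $k(S)$ for some $S$ with these dimensions. If $k>n-m+1$, this set can be chosen so that, for the system* (II), *$d_{k-1}\to0$ and $d\to\infty$ along a sequence of points.*

*Proof.* Theorem 1 gives $k(S)\ge n-m+1$. Equality follows from Theorem 2 if $S$ is bounded, and from $d_n=d$ if $m=1$.

If $r\ge1$, let $L$ be the span of the recession cone and $-v$ a unit vector in its relative interior. Theorem 3 with $s=1$ gives $k(S)\le n-r+1$.

To finish (7), we show that $k(S)\le n-1$ whenever $m\ge2$. For $p\in S$ let $\omega(p)$ be the supremum of the angles between $p'-p$ and $p''-p$, where $p',p''\in S\setminus\{p\}$. This function is positive and lower semicontinuous on $S$.

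Suppose that $\omega(p^j)\to0$. Then no subsequence of $p^j$ converges, so $\|p^j\|\to\infty$. Along a subsequence, $p^j/\|p^j\|$ tends to a recession direction $w$. The angle at $p^j$ between the points $p^j+w$ and $p^1$ of $S$ then tends to $\pi$, a contradiction. Thus $\omega>\omega_0$ on $S$ for some $\omega_0\in(0,\pi)$.

It follows that every $x^*\in S$ is the apex of a nondegenerate isosceles triangle in $S$ with apex angle greater than $\omega_0$. (An angle equal to $\pi$ can be decreased slightly, because $m\ge2$.) Let $\xi$ be the midpoint of the base and $F$ its direction. Then (4) holds with $\kappa=\cot(\omega_0/2)$, and Lemma 3 with $q=2$, $s=1$ gives $\tau_{n-1}(S)<\infty$.

The last two assertions are proved in Example 2. ∎

COROLLARY. *Let $n\ge3$, $1\le m\le n$, and $0\le r\le m$. The bound $d\le\tau H$ holds, with some $\tau$, for every system with unit normals whose solution set is not affine and has the dimensions $m,r$ if and only if $m=n$ and $r\in\{0,n\}$.*

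*Proof.* For unit normals $H=d_1$. By Theorem 4 the largest value of $k(S)$ is $1$ exactly in these cases. ∎

REMARKS. The upper bounds hold for any family of closed convex sets with intersection $S$, if $d_k$ is defined by $k$-wise intersections. Indeed, replacing each set by the half spaces that contain it does not increase $d_k$.

If $S\ne R^n$ is affine, then $k(S)=n-m$. The proof of Theorem 0 with $s=0$ gives $d_{n-m}=d$. For the lower bound when $n-m\ge2$, take (II) for $\{y\in R^{m+1}:y_1\le0\}\times\{0\}$ and add $-y_1\le0$. The argument for (6) gives $d_{n-m-1}(y,0)\le y_1^2/4$ for $y_1>0$, while $d(y,0)=y_1$.

Two examples complete the proofs. The first is built on the cone over a regular simplex, which Adiprasito et al. (2020) use to show that the approximate Carathéodory theorem fails for general cones.

EXAMPLE 1. Since $d_k\le d$, a constant equal to $1$ cannot be improved. So let $2\le q\le n$, $1\le s\le q$, and $\rho>1$. Put $\kappa=(\rho^2-1)^{1/2}$ and $T=T_{q,s}(\rho)\le\rho$. Let $u^1,\dots,u^q\in R^{q-1}$ be unit vectors with pairwise inner products $-1/(q-1)$, and fix $\eta_l\in\{0,1\}$. In the variables $(t,y,z)\in R\times R^{q-1}\times R^{n-q}$ consider

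$$\begin{aligned}&t+\kappa u^i\cdot y+\rho(z_1+\cdots+z_{n-q})\le0&&(i=1,\dots,q),\\&-z_l\le0,\quad z_l\le\eta_l&&(l=1,\dots,n-q).\end{aligned}\tag{8}$$

Since $\sum u^i=0$, every solution has $t\le0$. The origin is a solution, so $x=(1,0,0)$ has $d(x)=1$.

Take at most $n-q+s$ inequalities of (8). If some $-z_l\le0$ is omitted, changing the coordinate $z_l$ of $x$ to $-1/\rho$ gives a solution within distance $1/T$.

Otherwise the chosen indices $i$ lie in a set $I$ of size $s$. Let $\bar u$ be the mean of the $u^i$ with $i\in I$. Then $u^i\cdot\bar u=\|\bar u\|^2=\theta(q,s)$ for $i\in I$. Hence $x-T^{-2}(1,\kappa\bar u,0)$ is a solution at distance $1/T$. In both cases,

$$d(x)\ge T\,d_{n-q+s}(x).$$

The hypothesis of Theorem 3 holds with $L=\{z=0\}$, $v=(1,0,0)$, and $\epsilon=1/\rho$. So its bound is attained. Here $r=q$, and $m=q+\sum\eta_l$ can be any integer from $q$ to $n$.

For Theorem 2, take $q=m$, all $\eta_l=0$, and $1<\rho<K/\delta$. The ball in $L$ of radius $\delta$ about $x^0=(-\rho\delta,0,0)$ satisfies (8). Add to (8) all supporting half spaces of the ball of radius $K$ about $x^0$. The new solution set satisfies the hypothesis of Theorem 2.

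All the added inequalities hold on one neighborhood of the origin, and (8) is now homogeneous. Multiplying the points above by a small $\lambda>0$, we get $d(\lambda x)=\lambda$ and $d_{n-m+s}(\lambda x)\le\lambda/T$. Finally let $\rho\to K/\delta$.

EXAMPLE 2. Let $r\ge1$, $\bar r=\max\{r,2\}$, and $p\ge0$. Let $I=[-1,1]$ if $r=1$, and $I=[0,1]$ if $r\ge2$. In the variables $(u,w)\in R^p\times R^{\bar r}$ consider

$$\begin{aligned}&u_1+\cdots+u_p+tw_2-t^2w_1\le1&&\text{for all }t\in I,\\&-u_i\le0&&(i=1,\dots,p).\end{aligned}\tag{9}$$

Its solution set $S_1$ has interior points. Its recession cone is given by $u=0$ and $tw_2\le t^2w_1$ for all $t\in I$. This means $w_2=0\le w_1$ if $r=1$, and $w_2\le\min\{0,w_1\}$ if $r\ge2$. So the cone has dimension $r$, and (7) gives $k(S_1)\le p+1$.

Suppose that $p\ge1$. For $\lambda\ge1$ let $x(\lambda)$ have $w_1=\lambda^4$, $w_2=2\lambda^2+2\lambda$, and all other coordinates zero. At this point, for every $t$,

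$$tw_2-t^2w_1-1\le\frac{w_2^2}{4w_1}-1\le\frac3\lambda.$$

A subsystem of at most $p$ inequalities either consists of the $p$ sign constraints, which $x(\lambda)$ satisfies, or omits some $-u_i\le0$. In the second case we obtain a solution by setting $u_i=-3/\lambda$.

On the other hand, $\lambda^{-2}w_2-\lambda^{-4}w_1\le1$ holds on $S_1$. Its normal has length at most $\sqrt2\lambda^{-2}$, and $x(\lambda)$ violates it by $2/\lambda$. Therefore

$$d_p(x(\lambda))\le3/\lambda,\qquad d(x(\lambda))\ge\sqrt2\,\lambda. \tag{10}$$

Hence $k(S_1)=p+1$, and this is also true for $p=0$.

Now let $n,m,r,k$ be as in Theorem 4, and put $p=k-(n-m+1)$. Then $0\le p\le m-\bar r$. Define

$$S_0=S_1\times[-1,1]^{m-p-\bar r},\qquad S=S_0\times\{0\}\subset R^n.$$

This set has the required dimensions. The normal cones of $S_0$ are products of those of its factors. So its tangent system consists of the tangent systems of $S_1$ and of the cube, in separate variables. The distance to a cube is at most a constant times the biggest violation of its facet inequalities. Hence (5) gives $k(S_0)=k(S_1)=p+1$, and Theorem 1 gives $k(S)=k$.

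If $p\ge1$, Theorem 0 applied to (9), together with (10), shows that $e_p(x(\lambda))\le3/\lambda$ for $S_1$. The same holds for $S_0$ after padding $x(\lambda)$ with zeros. By (6), the system (II) for $S$ has $d_{k-1}\le3/\lambda$ and $d\ge\sqrt2\lambda$ at the padded point. This completes the proof of Theorem 4.

## 4. APPLICATIONS TO RELAXATION METHODS AND SEMIINFINITE LINEAR PROGRAMMING

Call the projection of a point on the solution set of at most $k$ inequalities of (I) a *$k$-step*. The relaxation method of Agmon (1954) uses 1-steps. Let $x^0,x^1,\dots$ be generated by $k$-steps.

Suppose first that $k\ge k(S)$ and that each step has length at least $\gamma d_k(x^j)$, where $0<\gamma<1$. The usual inequality for projections gives

$$d(x^{j+1})^2\le d(x^j)^2-\|x^{j+1}-x^j\|^2\le\big(1-\gamma^2\tau_k(S)^{-2}\big)d(x^j)^2.$$

Under the hypothesis of Theorem 2 with $k=n-m+s$, the distance to $S$ is therefore halved within $\lceil2\gamma^{-2}(1+K^2/(s\delta^2))\rceil$ steps, whichever system describes $S$. This counts steps only, not the work of finding the subsystems.

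Suppose next that $k<k(S)$, and take the system (II). The function $d_k$ is 1-Lipschitz, and a $k$-step from $x^j$ has length at most $d_k(x^j)$. Hence $d_k(x^{j+1})\le2d_k(x^j)$, and

$$d(x^N)\ge d(x^0)-(2^N-1)d_k(x^0).$$

By Theorem 1 the ratio $d_k(x^0)/d(x^0)$ can be arbitrarily small. So for every $N$ there is a starting point from which no $N$ steps halve the distance, however the subsystems are selected. Thus $k(S)$ is the least block size for which every system describing $S$ admits a linear rate that is uniform in the starting point.

Finally, consider the program

$$\text{(SIL)}\qquad\text{minimize }c\cdot x\quad\text{subject to (I)},$$

with finite optimal value $v(\mathrm{SIL})$. If $k\ge k(S)$, every approximate solution $x$ with $c\cdot x\le v(\mathrm{SIL})$ satisfies

$$0\le v(\mathrm{SIL})-c\cdot x\le\|c\|\,d(x)\le\|c\|\,\tau_k(S)\,d_k(x).$$

This extends the stopping criterion of Hu and Wang to feasible sets without interior points. For any $x\notin S$, the objective $c=x^*-x$ makes the middle inequality an equality. Hence, for each $S$, the constant $\tau_k(S)$ is the smallest one valid for all systems and objectives, and for $k<k(S)$ there is no such constant.
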